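# HOW THE MARGINAL LIMITS PAIR- AND TRIPLEWISE INDEPENDENT COUNTEREXAMPLES TO THE CENTRAL LIMIT THEOREM BUILT ON HYPERGRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raič showed that every non-degenerate distribution with finite variance is the marginal of a triplewise independent sequence whose standardized sums have a non-normal limit. His summands sit on the edges of a graph with independent vertex labels. We determine, up to constant factors, how far from normal such a construction can get with a given marginal. We allow any hypergraph with distinct edges of size at most $d$, where $d\ge2$, and any functions of the labels, provided that each summand is independent of every proper subset of the labels on its edge. For $K\in\{2,3\}$ and a standardized marginal $W$, the largest asymptotic Kolmogorov distance from the standard normal law under $K$-tuplewise independence then lies between $c\Lambda_K$ and $C_d\Lambda_K$, where
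$$\Lambda_K=\int_0^\infty\bigl(s\,\mathbb P(|W|>s)\bigr)^K\,ds .$$
The lower bound comes from iterating Raič's mixture, and it can exceed the distance in his example by an unbounded factor. For the Bernoulli marginal with parameter $p\le1/2$ and fixed $d$, the distance is of order $\sqrt p$ for $K=2$ and of order $p$ for $K=3$. To keep it away from zero as $p\to0$, edges of size of order $\log(1/p)$ are necessary and sufficient.

*MSC:* 60F05; secondary 62E20, 60H07.

## 1. Introduction

Throughout, $W$ is a real-valued random variable with $\mathbb EW=0$ and $\mathbb EW^2=1$. For independent copies $X_1,X_2,\dots$ of $W$, the Lindeberg–Lévy theorem says that the sums $S_n:=n^{-1/2}\sum_{k\le n}X_k$ satisfy $\rho(S_n)\to0$, where
$$\rho(S):=\sup_x|\mathbb P(S\le x)-\Phi(x)|$$
and $\Phi$ is the standard normal distribution function. This can fail if the summands are only *$K$-tuplewise independent*, meaning that any $K$ of them are independent. See Janson [10] for $K=2$, and Pruss [16] and Bradley and Pruss [7] for all $K$.

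Building on Avanzi et al. [2], Boglioni Beaulieu et al. [6] obtain explicit counterexamples from graphs. They colour the vertices at random with $\ell$ colours, and draw the summand on an edge from one of two distributions, according to whether its endpoints agree. This requires a set of probability $1/\ell$ under the marginal. Raič [17] removes the requirement by splitting the marginal at a quantile. For every $W$, he obtains a triplewise independent sequence for which $S_n$ converges in law to
$$\sqrt{1-r^2}\,Z+\frac r{\sqrt{\ell-1}}\sum_{a=1}^{\ell-1}Z_aZ_a',\qquad r=\frac{\mathbb EV}{\sqrt{\ell-1}}\ne0. \tag{1.1}$$
Here $V$ follows the mixture component of weight $1/\ell$. The letter $Z$, with or without indices and primes, always denotes independent standard normal variables.

Although (1.1) is not normal, for some marginals it is nearly so for every choice of $\ell$ and of the mixture. One may hope to do better with other graphs, richer labels, or summands depending on more than two labels. We find how much can be gained in all these ways together.

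**Definition 1.1.** Let $H$ be a *hypergraph*, that is, a collection of $n$ distinct non-empty finite sets of vertices, called edges. Its *rank* is the largest size of an edge. Give the vertices independent labels $M_i$, uniform on $[0,1]$. An *edge family* on $H$ with marginal $W$ consists of variables $X_e=h_e\bigl((M_i)_{i\in e}\bigr)$, $e\in H$, with Borel functions $h_e$, which are distributed as $W$ and satisfy the condition below. We write $S:=n^{-1/2}\sum_eX_e$.

**Condition 1.2.** For each edge $e$ and each $i\in e$, the variable $X_e$ is independent of $(M_j)_{j\in e\setminus\{i\}}$.

It follows that $X_e$ is independent of the whole collection $(M_j)_{j\ne i}$. Hence it is independent of the variables on any set of edges avoiding $i$. In particular, every edge family is pairwise independent, and an edge family on a triangle-free graph is triplewise independent.

Three comments explain the scope of the definition.

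- Each $X_e$ may also depend on its own independent uniform variable $\xi_e$. Indeed, write $\xi_e=\sum_{i\in e}\xi_{e,i}\bmod1$ with independent uniform $\xi_{e,i}$, and encode $\xi_{e,i}$ in the label of $i$. This preserves Condition 1.2. Thus the constructions in [6, 17] are edge families of rank two.
- The terms of a $U$-statistic of order $d$, based on more than $d$ independent and identically distributed observations, form an edge family whenever they are pairwise independent. To see this, take two terms sharing $d-1$ observations. The indicators that they lie in a Borel set $C$ have covariance $\operatorname{Var}\mathbb P(h\in C\mid M_1,\dots,M_{d-1})$, where $h$ is the first term. This variance must vanish.
- Without Condition 1.2, the hypergraph would impose no restriction: any finite family can be generated from the label at the centre of a star.

Define
$$\Delta_{K,d}(W):=\limsup_{n\to\infty}\,\sup\rho(S),$$
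where the supremum runs over all $K$-tuplewise independent edge families with marginal $W$, with $n$ edges and of rank at most $d$. Let
$$\Lambda_K=\Lambda_K(W):=\int_0^\infty\bigl(s\,\mathbb P(|W|>s)\bigr)^K\,ds.$$
Up to normalization, $\Lambda_K^{1/(K+1)}$ is the quasinorm of $W$ in the Lorentz space $L^{(K+1)/K,\,K+1}$. Markov's inequality gives
$$\Lambda_1=\tfrac12,\qquad \Lambda_{K+1}\le\mathbb E|W|\,\Lambda_K\le\Lambda_K. \tag{1.2}$$

Below, $c$ denotes a positive absolute constant and $C_d$ a constant depending only on $d$. Both may change from line to line.

**Theorem 1.3.** *For $K\in\{2,3\}$, every $d\ge2$ and every standardized $W$,*
$$c\,\Lambda_K(W)\le\Delta_{K,d}(W)\le C_d\,\Lambda_K(W).$$
*Moreover, there is a $K$-tuplewise independent sequence with marginal $W$, whose initial segments are edge families on graphs, such that $S_n$ converges in law to a variable $S_\infty$ with $\rho(S_\infty)\ge c\Lambda_K(W)$.*

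So hypergraphs of any fixed rank improve on graphs by at most a constant factor, and they cannot give a failure that is uniform over marginals. On the other hand, (1.1) can miss the optimum by an unbounded factor: see Remark 3.6.

The next result concerns growing rank. Roughly, rank $d$ can affect only the variance carried by values of $|W|$ up to an exponential in $d$, and it can remove nearly all the variance if this is carried by values up to a smaller exponential. Put $u(R):=\mathbb E[W^2\mathbf 1(|W|\le R)]$.

**Theorem 1.4.** *There is an absolute constant $A$ such that, for every standardized $W$, all $d\ge2$ and all $R\ge1$:*

(a) $\Delta_{2,d}(W)\le A^d\,\mathbb E|W|$ *and* $\Delta_{2,d}(W)\le5u(R)^{1/3}+4A^d/R$;

(b) $\Delta_{3,d}(W)\ge\frac12-(1-u(R))^{1/4}-2R^{1/4}(2/\pi)^{d/8}$.

Let $W_p$ be a standardized Bernoulli variable with parameter $p\le1/2$. Then $\Lambda_K(W_p)\asymp p^{(K-1)/2}$, $\mathbb E|W_p|\le2\sqrt p$ and $u(p^{-1/2})=1$. Since $3\log(\pi/2)>1$, we obtain the following.

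**Corollary 1.5.** *For fixed $d\ge2$, we have $\Delta_{2,d}(W_p)\asymp\sqrt p$ and $\Delta_{3,d}(W_p)\asymp p$. If $p\to0$ and $d$ depends on $p$, then $\Delta_{2,d}(W_p)\to0$ for $d\le c\log(1/p)$, whereas $\liminf\Delta_{3,d}(W_p)\ge1/2$ for $d\ge3\log(1/p)$.*

In particular, $C_d$ in Theorem 1.3 must grow at least exponentially. We do not determine its exact growth.

The closest earlier observation is in [6], where it is noted that (1.1) has kurtosis $3+6r^4/(\ell-1)$ and becomes normal as $\ell\to\infty$. Panda and Barman [15] study the speed of convergence to the variance-gamma limit in that construction. The papers [1, 3, 4] characterize the graph sequences for which monochromatic edge counts or quadratic forms are asymptotically normal. These works do not optimize over constructions with a prescribed marginal.

Within a single Wiener chaos, Nourdin and Peccati [14] show that the total variation distance from normality has the order of the third and fourth cumulants. Their theorem does not apply directly here, because vertices of large degree lead to random mixtures of sums of different chaoses. We separate those vertices as in [3], and use a Lindeberg replacement of the kind in [3, 11]. Two further ingredients then give the sharp order. First, every connected diagram in the resulting cumulants consists of variables which are independent once any one of them is omitted. Second, sums of chaoses admit an Edgeworth expansion whose terms can be averaged before taking absolute values.

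Section 2 contains the constructions. The upper bounds are proved in Section 3, using the expansion, whose proof is left to Section 4.

## 2. Iteration of mixture

Let $Q:(0,1)\to\mathbb R$ be non-increasing and such that $Q$ of a uniform variable is distributed as $W$. For $\ell=2$, the mixture in [17] splits the marginal into its lower and upper halves. We split the upper half again, and continue indefinitely.

For an edge $\{i,j\}$ of a graph, let $J_{ij}$ be the number of initial binary digits on which $M_i$ and $M_j$ agree. With independent uniform variables $\xi_{ij}$, put
$$X_{ij}:=Q\bigl(2^{-J_{ij}-1}(1+\xi_{ij})\bigr). \tag{2.1}$$
Given either label, $J_{ij}=k$ with probability $2^{-k-1}$, so the argument of $Q$ is uniform. Hence (2.1) is an edge family with marginal $W$. Define
$$a_k:=2^k\int_0^{2^{-k}}Q(x)\,dx,\qquad\lambda_k:=2^{-k}(a_{k+1}-a_k),\qquad k\ge0,$$
and note that $0=a_0\le a_1\le\cdots$. Let $(\mu_\alpha)$ list each $\lambda_k$ exactly $2^k$ times.

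**Lemma 2.1.** *We have $\tau^2:=1-\sum_\alpha\mu_\alpha^2\ge0$. On the complete graphs $K_m$ and on the complete bipartite graphs $K_{m,m}$, the standardized sums of (2.1) converge in law, respectively, to*
$$S^{(2)}:=\tau Z+\sum_\alpha\mu_\alpha\frac{Z_\alpha^2-1}{\sqrt2},\qquad S^{(3)}:=\tau Z+\sum_\alpha\mu_\alpha Z_\alpha Z_\alpha'.$$

*Proof.* Let $\mathcal F_k$ be generated by the first $k$ digits of $M_i$ and of $M_j$. The difference $\mathbb E(X_{ij}\mid\mathcal F_{k+1})-\mathbb E(X_{ij}\mid\mathcal F_k)$ vanishes on $\{J_{ij}<k\}$. Elsewhere it equals $\pm(a_{k+1}-a_k)$, with the plus sign when the next digits agree. Summing over $k$, we get, in $L^2$,
$$g_{ij}:=\mathbb E(X_{ij}\mid M_i,M_j)=\sum_\alpha\mu_\alpha\psi_\alpha(M_i)\psi_\alpha(M_j), \tag{2.2}$$
where the $\psi_\alpha$ are the non-constant orthonormal Haar functions. Thus $\tau^2$ is the variance of $N_{ij}:=X_{ij}-g_{ij}$.

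For finitely many terms of (2.2), the multivariate central limit theorem and the law of large numbers give the corresponding terms of the asserted limits. By orthogonality, the remaining terms contribute a variance equal to a tail of $\sum\mu_\alpha^2$, for every $m$. So $n^{-1/2}\sum_eg_e$ converges in law to the asserted series.

Given all labels, the $N_e$ are independent and centered. Their conditional variances are a fixed function of the pairwise independent variables $J_e$, so the average of these variances tends to $\tau^2$ in probability. For $\eta>0$, the conditional Lindeberg sum has expectation $\mathbb E[N_e^2\mathbf 1(|N_e|>\eta\sqrt n)]\to0$. Therefore, the conditional characteristic function of $n^{-1/2}\sum_eN_e$ tends to $e^{-\tau^2t^2/2}$ in probability. This supplies the independent term $\tau Z$. ∎

**Lemma 2.2.** *For $K\in\{2,3\}$,*
$$\rho(S^{(K)})\ge c\int_0^\infty\bigl(s\,\mathbb P(W>s)\bigr)^K\,ds.$$

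*Proof.* For $s\ge a_k$, we have $\mathbb P(W>s)\le2^{-k}$. Splitting at the points $a_k$, we see that the integral is at most $\sum_k2^{-kK}a_{k+1}^{K+1}$. With $\beta:=2^{-K/(K+1)}<2/3$,
$$\beta^ka_{k+1}=\sum_{j=0}^k\beta^{k-j}\,\beta^j(a_{j+1}-a_j).$$
Young's convolution inequality therefore gives
$$\sum_k2^{-kK}a_{k+1}^{K+1}\le3^{K+1}\sum_k2^{-kK}(a_{k+1}-a_k)^{K+1}=3^{K+1}\sum_\alpha\mu_\alpha^{K+1}.$$
It remains to show that $\rho(S^{(K)})\ge c\sum_\alpha\mu_\alpha^{K+1}$.

Let $\varphi_K$ be the characteristic function of $S^{(K)}$. Fix a smooth function $\omega\ge0$, not identically zero, with compact support in $(0,1)$. Then $G(x):=\int\omega(t)e^{itx}dt$ is a Schwartz function, and integration by parts gives
$$\Bigl|\int\omega(t)\bigl(\varphi_K(t)-e^{-t^2/2}\bigr)dt\Bigr|=|\mathbb EG(S^{(K)})-\mathbb EG(Z)|\le\|G'\|_1\,\rho(S^{(K)}). \tag{2.3}$$
Let $0<t<1$. Since $x-\log(1+x)\ge x^2/4$ on $[0,1]$,
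$$\varphi_3(t)=e^{-\tau^2t^2/2}\prod_\alpha(1+\mu_\alpha^2t^2)^{-1/2}\ge e^{-t^2/2}\Bigl(1+\frac{t^4}8\sum_\alpha\mu_\alpha^4\Bigr).$$
Together with (2.3), this settles the case $K=3$.

For $K=2$, put $x_\alpha:=\sqrt2\,\mu_\alpha t\in[0,\sqrt2]$. Then $\varphi_2(t)=|\varphi_2(t)|e^{-i\vartheta}$, where
$$|\varphi_2(t)|=e^{-\tau^2t^2/2}\prod_\alpha(1+x_\alpha^2)^{-1/4}\ge e^{-t^2/2},\qquad\vartheta=\frac12\sum_\alpha(x_\alpha-\arctan x_\alpha).$$
On $[0,\sqrt2]$, we have $x^3/9\le x-\arctan x\le x^3/3$. Hence $ct^3\sum\mu_\alpha^3\le\vartheta\le1/2$, and so $-\operatorname{Im}\varphi_2(t)\ge ct^3\sum\mu_\alpha^3$. Taking the imaginary part of the integral in (2.3) finishes the proof. ∎

*Proof of the lower bound and the last assertion in Theorem 1.3.* Replacing $W$ by $-W$ and negating all summands if necessary, we may assume that the integral in Lemma 2.2 is at least $2^{-K}\Lambda_K$. Use (2.1) on the nested graphs $K_m$ if $K=2$, and on the nested graphs $K_{m,m}$ if $K=3$. List the edges so that the $n_m$ edges of the $m$-th graph come first. The resulting sequence is $K$-tuplewise independent, and $S_{n_m}\to S^{(K)}$ in law.

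The gaps are filled as in [17]. For $n_m\le n<n_{m+1}$, we have $\mathbb E(S_n-S_{n_m})^2=2-2\sqrt{n_m/n}$, which tends to zero because $n_{m+1}/n_m\to1$. So $S_n\to S^{(K)}$ in law. Since $\Phi$ is Lipschitz, $\rho$ is continuous in the Lévy metric. Hence $\rho(S_n)\to\rho(S^{(K)})\ge c\Lambda_K$. ∎

For large rank, we use the familiar device of adding uniform labels in a compact group.

*Proof of Theorem 1.4(b).* Take $d$ disjoint classes $V_1,\dots,V_d$ of $m$ vertices each. Let the edges be all sets with one vertex from each class, and put $X_e:=Q\bigl(\bigoplus_{i\in e}M_i\bigr)$, where $\oplus$ is digitwise addition modulo $2$. This is an edge family. Given three distinct edges, consider a class on which they do not all agree. Some vertex of this class lies in exactly one of them, so the family is triplewise independent.

Let $Q_k$ be obtained by averaging $Q$ over the dyadic intervals of length $2^{-k}$. Then $Q_k=\sum_\chi b_\chi\chi$, a sum over $2^k-1$ non-constant Walsh functions with $\sum b_\chi^2\le1$. Its contribution to $S$ is
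$$\sum_\chi b_\chi\prod_{a=1}^d\Bigl(m^{-1/2}\sum_{i\in V_a}\chi(M_i)\Bigr).$$
For each $\chi$, the $d$ factors are independent, and their first absolute moments tend to $\sqrt{2/\pi}$. The contribution of $Q-Q_k$ has $L^2$ norm $\|Q-Q_k\|_2$.

Clipping $Q$ to $[-R,R]$ changes it by at most $\sqrt{1-u(R)}$ in $L^2$. The oscillations of the clipped function on the dyadic intervals sum to at most $2R$. Thus $\|Q-Q_k\|_2\le\sqrt{1-u(R)}+2R\,2^{-k/2}$. Choosing $k$ with $2^{k-1}<R(\pi/2)^{d/2}\le2^k$, we obtain
$$\limsup_{m\to\infty}\mathbb E|S|\le\|Q-Q_k\|_2+2^{k/2}(2/\pi)^{d/2}\le\sqrt{1-u(R)}+4\sqrt R\,(2/\pi)^{d/4}=:\eta^2.$$
Finally,
$$2\rho(S)\ge\mathbb P(|S|\le\eta)-\mathbb P(|Z|\le\eta)\ge1-\mathbb E|S|/\eta-\eta.$$
Hence $\Delta_{3,d}(W)\ge\frac12-\eta$, which implies (b). ∎

## 3. Limitation of construction

We use the standard notation of Gaussian analysis [13]: $I_q$ is the multiple integral of order $q$, $D$ is the Malliavin derivative, and $L^{-1}$ is the pseudo-inverse of the Ornstein–Uhlenbeck generator. The $k$-th cumulant is denoted by $\kappa_k$.

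**Proposition 3.1.** *Let $d\ge2$ and $F=F_1+\dots+F_d$, where $F_q$ belongs to the $q$-th Wiener chaos. Put*
$$v:=\mathbb EF^2,\qquad\Gamma:=\langle DF,-DL^{-1}F\rangle,\qquad\delta:=\mathbb E(\Gamma-1)^2+\sum_{q=1}^d\kappa_4(F_q).$$
*With $\gamma_2:=v-1$ and $\gamma_k:=\kappa_k(F)$ for $k\ge3$, we have*
$$\sup_x\Bigl|\mathbb P(F\le x)-\Phi(x)-\sum_{k=2}^{4d}\frac{(-1)^k\gamma_k}{k!}\Phi^{(k)}(x)\Bigr|\le C_d\bigl(\delta+(v-1)^{2d}\bigr).$$

The proof is given in Section 4. The marginal enters through the next lemma, which is an estimate for a multistochastic transport problem in the sense of [9].

**Lemma 3.2.** *If $K\ge2$ and $Y_0,\dots,Y_K$ are $K$-tuplewise independent and distributed as $W$, then*
$$\mathbb E|Y_0\cdots Y_K|\le(K+1)K^K\Lambda_K.$$

*Proof.* The expectation is the integral of $\mathbb P(|Y_j|>s_j\text{ for all }j)$ over $(0,\infty)^{K+1}$. Discard the condition with the smallest $s_j$. The other $K$ events are independent, so with $f(s):=\mathbb P(|W|>s)$,
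$$\mathbb E|Y_0\cdots Y_K|\le(K+1)\int_0^\infty\Bigl(\int_s^\infty f(x)\,dx\Bigr)^Kds.$$
By Hardy's inequality, the last integral is at most $K^K\int_0^\infty(sf(s))^Kds$. ∎

Let $\mathsf d_m$ be the number of permutations of $m$ objects without fixed points. Thus $\mathsf d_1=0$, and $\mathsf d_m\ge1$ for $m\ne1$. For a tuple of edges $(e_1,\dots,e_k)$, write $m_i:=|\{s:i\in e_s\}|$.

**Lemma 3.3.** *For each $k\ge2$, there is a constant $b_k$ such that every hypergraph with $n$ edges and rank at most $d$ satisfies*
$$\sum_{e_1,\dots,e_k}\prod_i\mathsf d_{m_i}\le b_k^d\,n^{k/2}.$$

*Proof.* Let $\theta_i+1$ be independent standard exponential variables, so that $\mathbb E\theta_i^m=\mathsf d_m$. The left side equals $\mathbb EP^k$ for $P:=\sum_e\prod_{i\in e}\theta_i$. As the edges are distinct, $\mathbb EP^2=n$. Now use hypercontractivity [11, Section 3]: a multilinear polynomial of degree at most $d$ in independent copies of a standardized variable with finite $k$-th moment satisfies $\|P\|_k\le C^d\|P\|_2$, where $C$ depends only on $k$ and on that variable. ∎

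We next replace labels by Gaussian variables. Let $(\psi_\alpha)$ be an orthonormal basis of the mean-zero functions in $L^2[0,1]$. By Condition 1.2, $X_e$ has an $L^2$ expansion
$$X_e=\sum_{\alpha\in\mathbb N^e}c_{e,\alpha}\prod_{i\in e}\psi_{\alpha_i}(M_i).$$
For a set $I$ of vertices, define $X_e^I$ by replacing $\psi_\alpha(M_i)$ with $Z_{i,\alpha}$ for all $i\in I$. These normal variables are independent of the labels. The replacement preserves $L^2$ norms and the orthogonality of different edges. Put $S^I:=n^{-1/2}\sum_eX_e^I$.

Fix a set $B$ of vertices, whose labels will be kept, and write
$$Y_e:=X_e^{B^c},\qquad F:=S^{B^c}.$$
The degree $\deg i$ is the number of edges containing $i$.

**Lemma 3.4.** *Fix $W$ and $d$. Along any sequence of edge families with marginal $W$ and rank at most $d$, and of sets $B$ with $\varepsilon:=\max_{i\notin B}(\deg i)/n\to0$, we have $\rho(S)-\rho(F)\to0$.*

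*Proof.* It suffices to show that $\mathbb Ee^{itS}-\mathbb Ee^{itF}\to0$ for each $t$. Indeed, $S$ and $F$ are standardized, so every subsequence then has a further subsequence on which they have a common limit in law, and $\rho$ is continuous under this convergence.

Apply the function $x\mapsto x\mathbf 1(|x|\le R)-\mathbb E[W\mathbf 1(|W|\le R)]$ to each $X_e$. The new variables are centered and satisfy Condition 1.2. By orthogonality, each $S^I$ changes by at most $\sqrt{1-u(R)}$ in $L^2$. Since $R$ can be taken arbitrarily large, we may work with these variables, which are bounded by $2R$.

Replace the labels outside $B$ one at a time. In the step from $I$ to $I\cup\{j\}$, let $T$ and $T'$ be the contributions of the edges containing $j$, before and after the step. Given the data at all other vertices, $T$ and $T'$ are linear forms with the same coefficients in $(\psi_\alpha(M_j))_\alpha$ and $(Z_{j,\alpha})_\alpha$, respectively. Their first two conditional moments agree. By Taylor's formula, the characteristic function changes by at most $|t|^3(\mathbb E|T|^3+\mathbb E|T'|^3)/6$.

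Given all labels, each $X_e^I$ belongs to a Wiener chaos of order at most $d$ and has second moment at most $4R^2$. Gaussian hypercontractivity yields $\mathbb E(X_e^I)^4\le C_dR^4$. A product of four such variables has mean zero if some vertex lies in exactly one of the four edges. Applying Lemma 3.3 to the edges containing $j$, we get
$$\mathbb ET^4+\mathbb E(T')^4\le C_dR^4\bigl((\deg j)/n\bigr)^2.$$
As $\sum_j\deg j\le dn$, the total change is at most
$$C_d|t|^3R^3\sum_{j\notin B}\bigl((\deg j)/n\bigr)^{3/2}\le C_d|t|^3R^3\sqrt\varepsilon\to0.\qquad∎$$

Suppose now that no edge is contained in $B$, and let $\mathbb E_B$ denote expectation given the labels in $B$. Conditionally on these labels, $Y_e$ belongs to the chaos of order $q(e):=|e\setminus B|\ge1$. Moreover, $\mathbb E_BY_e^2=\mathbb E_BX_e^2=1$ by Condition 1.2. So Proposition 3.1 applies conditionally to $F$, with $v$, $\delta$ and $\gamma_k$ now depending on the labels in $B$.

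**Lemma 3.5.** *If no edge is contained in $B$, then:*

(i) $\mathbb E\gamma_2=0$, *and* $|\mathbb E\gamma_k|\le C_d\Lambda_{k-1}$ *for* $3\le k\le4d$;

(ii) $\mathbb E\gamma_3=0$ *if the family is triplewise independent;*

(iii) $\mathbb E\delta+\mathbb E(v-1)^{2d}\le C_d\Lambda_3$;

(iv) $\mathbb E(\Gamma-1)^2\le216\,b_4^d\Lambda_3$.

*Proof.* A *diagram* $\pi$ of order $k$ consists of a tuple of edges $(e_1,\dots,e_k)$ and, for every vertex $i\notin B$, a partition of $\{s:i\in e_s\}$ into pairs. It is *connected* if all these pairs together form a connected multigraph on $\{1,\dots,k\}$.

Give every pair of $\pi$ a new independent uniform label. Define $\widetilde X_s$ by evaluating $h_{e_s}$ as follows: at $i\in e_s\cap B$, use $M_i$; at $i\in e_s\setminus B$, use the label of the pair at $i$ which contains $s$. Each $\widetilde X_s$ is distributed as $W$. If any one label that it uses is omitted, it is independent of the collection of all remaining labels. Put
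$$w(\pi):=\mathbb E_B(\widetilde X_1\cdots\widetilde X_k).$$
Every new label occurs in exactly two factors. Applying the Cauchy–Schwarz inequality to one new label at a time gives $\mathbb E_B|\widetilde X_1\cdots\widetilde X_k|\le1$.

The moment $\mathbb E_B(Y_{e_1}\cdots Y_{e_k})$ is the sum of $w(\pi)$ over the diagrams on this tuple. For kernels which are products of basis functions, this is Wick's formula, and the general case follows by multilinearity and continuity. As $w$ factorizes over connected components, the conditional cumulants are
$$\kappa_k(F)=n^{-k/2}\sum_{\pi\text{ connected of order }k}w(\pi). \tag{3.1}$$

We make two observations. First, $\mathbb Ew(\pi)=0$ if a vertex of $B$ lies in exactly one $e_s$. A set of size $m$ has at most $\mathsf d_m$ partitions into pairs. Hence, by Lemma 3.3,
$$\text{at most }b_k^dn^{k/2}\text{ diagrams of order }k\text{ have }\mathbb Ew(\pi)\ne0. \tag{3.2}$$

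Second, *for a connected diagram, $\widetilde X_1,\dots,\widetilde X_k$ are $(k-1)$-tuplewise independent.* Let $J$ be a non-empty proper subset of $\{1,\dots,k\}$. Some pair joins an index $s\in J$ to an index outside $J$. No other variable indexed by $J$ uses the label of this pair, so $\widetilde X_s$ is independent of $(\widetilde X_{s'})_{s'\in J\setminus\{s\}}$. Induction on $|J|$ proves the claim. Lemma 3.2 now gives
$$|\mathbb Ew(\pi)|\le k(k-1)^{k-1}\Lambda_{k-1}\qquad(\pi\text{ connected of order }k\ge3). \tag{3.3}$$

Part (i) follows from (3.1)–(3.3) and from $\mathbb Ev=\mathbb EF^2=1$.

In a diagram of order three, each vertex outside $B$ carries at most one pair. So $(\widetilde X_1,\widetilde X_2,\widetilde X_3)$ has the law of $(X_{e_1},X_{e_2},X_{e_3})$. If the diagram is connected, these variables are pairwise independent, which forces the edges to be distinct. This proves (ii).

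Next, $v-1=n^{-1}\sum w(\pi)$, summed over the diagrams of order two with $e_1\ne e_2$. For $j\ge2$, it follows that $(v-1)^j=n^{-j}\sum w(\pi)$, summed over the diagrams with components $\{1,2\},\dots,\{2j-1,2j\}$ in which the two edges of each component differ.

For such a diagram, $\widetilde X_1,\dots,\widetilde X_4$ are triplewise independent. Indeed, among any three of them, the one whose partner is missing uses a new label which the other two do not. Those two belong to edges that differ at a vertex of $B$, so they are independent as well. Each further component contributes a factor of modulus at most one. By Lemma 3.2, $\mathbb E|w(\pi)|\le\mathbb E|\widetilde X_1\cdots\widetilde X_4|\le108\Lambda_3$. With (3.2), this gives
$$|\mathbb E(v-1)^j|\le108\,b_{2j}^d\Lambda_3,\qquad j\ge2. \tag{3.4}$$

Finally,
$$\Gamma=\frac1n\sum_{e_1,e_2}\frac1{q(e_2)}\sum_{i\in(e_1\cap e_2)\setminus B}\ \sum_\alpha\frac{\partial Y_{e_1}}{\partial Z_{i,\alpha}}\frac{\partial Y_{e_2}}{\partial Z_{i,\alpha}}.$$
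The innermost sum pairs the two occurrences of $i$ in advance. Let $r_{ss'}$ be the number of pairs $\{s,s'\}$ in a diagram. Wick's formula, applied to the remaining occurrences, yields
$$\mathbb E_B\Gamma^2=n^{-2}\sum_{\pi\text{ of order }4}\frac{r_{12}\,r_{34}}{q(e_2)\,q(e_4)}\,w(\pi).$$
All the weights lie in $[0,1]$. A disconnected diagram with non-zero weight has components $\{1,2\}$ and $\{3,4\}$ and weight one, and these diagrams contribute $v^2$ in total. Since $\mathbb E_B\Gamma=v$, we see that $\mathbb E_B(\Gamma-1)^2$ equals $(v-1)^2$ plus the contribution of the connected diagrams. Part (iv) follows from (3.2)–(3.4).

The conditional cumulant $\kappa_4(F_q)$ is the part of (3.1) with $k=4$ and $q(e_1)=\dots=q(e_4)=q$. So its expectation is at most $C_d\Lambda_3$. Together with (iv) and (3.4), this proves (iii). ∎

We can now finish the proofs of both theorems. We use the following consequence of Chebyshev's inequality:
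$$|\rho(S)-\rho(S')|\le a+a^{-2}\,\mathbb E(S-S')^2,\qquad a>0. \tag{3.5}$$

*Proof of the upper bound in Theorem 1.3.* Take a sequence of $K$-tuplewise independent edge families with marginal $W$, rank at most $d$ and $n\to\infty$. Let $B$ consist of the vertices of degree greater than $n^{1-1/(2d)}$. Then $|B|\le dn^{1/(2d)}$, so $B$ contains at most $(1+|B|)^d=O(\sqrt n)$ edges. Delete these edges and standardize again. This changes $S$ by $o(1)$ in $L^2$, and hence changes $\rho(S)$ by $o(1)$.

Lemmas 3.4 and 3.5 now both apply. In particular, $\rho(S)=\rho(F)+o(1)$. Apply Proposition 3.1 conditionally and average the expansion over the labels in $B$. This gives
$$\rho(F)\le C_d\Bigl(\sum_{k=2}^{4d}|\mathbb E\gamma_k|+\mathbb E\delta+\mathbb E(v-1)^{2d}\Bigr)\le C_d\bigl(|\mathbb E\gamma_3|+\Lambda_3\bigr),$$
by Lemma 3.5 and (1.2). The right side is always at most $C_d\Lambda_2$. Under triplewise independence, it is at most $C_d\Lambda_3$. ∎

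*Proof of Theorem 1.4(a).* Reduce to $F$ as above. By [12, Theorem 3.1], a centered variable in $\mathbb D^{1,2}$ with an absolutely continuous law satisfies $\rho(F)\le(\mathbb E(\Gamma-1)^2)^{1/2}$. A non-zero centered finite sum of chaoses has such a law [13, Section 2.10], and the bound is trivial for $F=0$. Apply it conditionally. Jensen's inequality, Lemma 3.5(iv) and (1.2) give
$$\rho(F)\le(216\,b_4^d\Lambda_3)^{1/2}\le(108\,b_4^d)^{1/2}\,\mathbb E|W|\le A^d\,\mathbb E|W|.$$
This is the first bound.

For the second, we may assume that $u(R)\le1/4$. Let $\widetilde W$ be the standardization of $W\mathbf 1(|W|>R)$. After centering, the latter variable is within $\sqrt{u(R)}$ of $W$ in $L^2$, so its standard deviation is at least $1/2$. Consequently,
$$\|W-\widetilde W\|_2\le2\sqrt{u(R)},\qquad\mathbb E|\widetilde W|\le4/R.$$
Applying the same transformation to each $X_e$ gives an edge family with marginal $\widetilde W$. Its standardized sum is within $2\sqrt{u(R)}$ of $S$ in $L^2$. Use the first bound for this family, and then (3.5) with $a\downarrow u(R)^{1/3}$. ∎

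**Remark 3.6.** The limits (1.1) do not attain the order in Theorem 1.3. For (1.1), Proposition 3.1 applies with $d=2$, $v=1$ and $\delta=7r^4/(\ell-1)$, and all $\gamma_k$ with $k\le8$ are $O(\delta)$. Hence its distance from the standard normal law is
$$O\bigl(r^4/(\ell-1)\bigr)=O\bigl((\mathbb EV)^4/\ell^3\bigr).$$
Let $W$ be symmetric with $|W|=\min(U^{-3/4},N)/\sigma_N$, where $U$ is uniform on $(0,1)$, $N>1$, and $\sigma_N$ normalizes the variance. Any mixture component of weight $1/\ell$ satisfies
$$|\mathbb EV|\le\frac\ell{\sigma_N}\int_0^{1/\ell}x^{-3/4}dx=\frac{4\ell^{3/4}}{\sigma_N}.$$
So (1.1) has distance $O(\sigma_N^{-4})$, uniformly over $\ell$ and over all mixtures. However, $\Lambda_3(W)\ge\sigma_N^{-4}\int_1^Nds/s$. Thus the iterated mixture (2.1), on the same graphs, is better by a factor of at least $c\log N$.

## 4. Expansion on Wiener space

We still have to prove Proposition 3.1. Iterated integration by parts is the method used in [5, 14] for a single chaos. The additional point here is a degree count, which shows that $4d$ iterations leave a remainder of order $\delta$ for a sum of chaoses.

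Let $\mathcal P_m$ be the sum of the chaoses of orders $0,\dots,m$, with $\mathcal P_m=\{0\}$ for $m<0$. Complex coefficients are allowed where needed. We recall four facts from [13, Chapters 2 and 5].

1. On $\mathcal P_m$, all $L^p$ norms with $2\le p<\infty$ are equivalent. Moreover, $\|UU'\|_2$ and $\|\langle DU,DU'\rangle\|_2$ are at most a constant, depending only on $m$, times $\|U\|_2\|U'\|_2$.
2. For $U,G\in\mathbb D^{1,2}$,
$$\mathbb E(UG)=\mathbb EU\,\mathbb EG+\mathbb E\langle DG,-DL^{-1}U\rangle. \tag{4.1}$$
3. For symmetric kernels $f$ and $g$ of orders $q,p\ge1$,
$$\langle DI_q(f),-DL^{-1}I_p(g)\rangle=q\sum_{r=1}^{p\wedge q}(r-1)!\binom{q-1}{r-1}\binom{p-1}{r-1}I_{p+q-2r}(f\,\widetilde\otimes_r\,g), \tag{4.2}$$
where $\otimes_r$ is the contraction of order $r$ and $\widetilde\otimes_r$ is its symmetrization.
4. We have $\kappa_4(I_q(f))\ge0$, and $\|f\otimes_rf\|^2\le\kappa_4(I_q(f))$ for $1\le r<q$.

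*Proof of Proposition 3.1.* Put $N:=4d$. By the first fact, $|\kappa_k(F)|\le C_dv^{k/2}$ for $k\le N$. So the left side of the asserted inequality is always at most $C_d(1+(v-1)^{2d})$. This settles the case $\delta>1$.

Assume that $\delta\le1$. Since $\mathbb E\Gamma=v$, we have $|v-1|\le\sqrt\delta$, and thus $v\le2$. Write $\varphi(t):=\mathbb Ee^{itF}$ and $\mathcal TU:=\langle DF,-DL^{-1}U\rangle$. By (4.1),
$$\mathbb E(Ue^{itF})=\varphi(t)\,\mathbb EU+it\,\mathbb E\bigl((\mathcal TU)e^{itF}\bigr). \tag{4.3}$$
Taking $U=F$ gives
$$\varphi'(t)+t\varphi(t)=-t\,\mathbb E\bigl((\Gamma-1)e^{itF}\bigr). \tag{4.4}$$
If $\delta=0$, this shows that $F$ is standard normal, and we are done. So let $\delta>0$. Below, $C$ may depend on $d$, on the degrees involved and on the integer $j$, but on nothing else.

*Step 1: $\|\mathcal T^NF\|_2\le C\delta$.* Write $F_q=I_q(f_q)$. Using (4.2), split $\mathcal T=\mathcal A+\mathcal B$, where $\mathcal A$ collects the terms with $r=q$ and $\mathcal B$ those with $r<q$. Both vanish on constants.

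The operator $\mathcal A$ maps $\mathcal P_m$ to $\mathcal P_{m-1}$ with norm at most $C$. For $r<q$, the fourth fact gives
$$\|f_q\otimes_rg\|^2=\langle f_q\otimes_{q-r}f_q,\;g\otimes_{p-r}g\rangle\le\delta^{1/2}\|g\|^2.$$
Hence $\mathcal B$ maps $\mathcal P_m$ to $\mathcal P_{m+d-2}$ with norm at most $C\delta^{1/4}$.

Expand $(\mathcal A+\mathcal B)^NF$. A term with $b\le3$ factors $\mathcal B$ lies in $\mathcal P_m$ with
$$m=d+b(d-2)-(4d-b)=b(d-1)-3d<0,$$
so it vanishes. Every other term has norm at most $C\delta$.

*Step 2: decay in $t$.* Let $U$ be a finite sum of chaoses and let $t>0$. Apply (4.1) to the product of $F$ and $Ue^{itF}$. After rearranging, we get $\mathbb E(Ue^{itF})=\mathbb E(U^*e^{itF})$, where
$$U^*:=U(1-\Gamma)+\frac1{it}\bigl(FU-\langle DU,-DL^{-1}F\rangle\bigr).$$
The degree of $U^*$ exceeds that of $U$ by at most $2d$, and $\|U^*\|_2\le C(\sqrt\delta+1/t)\|U\|_2$. Iterating $j$ times gives $|\mathbb E(Ue^{itF})|\le C(\sqrt\delta+1/t)^j\|U\|_2$. Using the trivial bound for $t\le1$, we conclude that, for every $j$,
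$$|\mathbb E(Ue^{itF})|\le C(1+t)^{-j}\|U\|_2\qquad(0\le t\le\delta^{-1/2}). \tag{4.5}$$
The choice $U=1$ and $j=4$ also gives
$$|\varphi(t)|\le C\delta^2\qquad(t\ge\delta^{-1/2}). \tag{4.6}$$

*Step 3: expansion of $\varphi$.* Iterating (4.3) yields
$$\varphi'(t)=i\varphi(t)\sum_{k=1}^{N-1}(it)^k\,\mathbb E\mathcal T^kF+i(it)^N\,\mathbb E\bigl((\mathcal T^NF)e^{itF}\bigr).$$
Dividing by $\varphi$ near zero and comparing Taylor coefficients, we find that $\mathbb E\mathcal T^kF=\kappa_{k+1}(F)/k!$ for $k<N$. Put
$$P(t):=\sum_{k=2}^N\gamma_k\frac{(it)^k}{k!}.$$
For $k\ge2$, we have $\mathcal T^kF=\mathcal T^{k-1}(\Gamma-1)$. Hence all coefficients of $P$ are at most $C\sqrt\delta$ in modulus. By Step 1 and (4.5), for every $j$,
$$|\varphi'(t)+t\varphi(t)-P'(t)\varphi(t)|\le C\delta(1+t)^{-j}\qquad(0\le t\le\delta^{-1/2}). \tag{4.7}$$

We use the following elementary estimate. If $y(0)=0$ and $|y'(t)+ty(t)|\le\eta(1+t)^{-j}$ on an interval $[0,t_0]$, then $|y(t)|\le C\eta\,t(1+t)^{-j}$ there. To prove it, integrate $(e^{t^2/2}y)'$ and note that $e^{s^2/2}(1+s)^{-j}\le Ce^{t^2/2}(1+t)^{-j}$ for $0\le s\le t$.

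Apply this first to $y=\varphi-e^{-t^2/2}$. By (4.4) and (4.5), we get $|\varphi(t)-e^{-t^2/2}|\le C\sqrt\delta\,(1+t)^{-j}$ on $[0,\delta^{-1/2}]$, for every $j$. Next, take $y=\varphi-e^{-t^2/2}(1+P)$. Then
$$y'+ty=(\varphi'+t\varphi-P'\varphi)+P'\,(\varphi-e^{-t^2/2}).$$
By (4.7) and the preceding bound, both terms are at most $C\delta(1+t)^{-2}$ in modulus. Therefore,
$$\bigl|\varphi(t)-e^{-t^2/2}(1+P(t))\bigr|\le C\delta\,t(1+t)^{-2}\qquad(0\le t\le\delta^{-1/2}). \tag{4.8}$$

*Step 4: smoothing.* Let $\Psi:=\Phi+\sum_{k=2}^N(-1)^k\gamma_k\Phi^{(k)}/k!$. Its Fourier–Stieltjes transform is $e^{-t^2/2}(1+P(t))$, and $\|\Psi'\|_\infty\le C$. Esseen's smoothing inequality [8, Section XVI.3], with cutoff $1/\delta$, gives
$$\sup_x|\mathbb P(F\le x)-\Psi(x)|\le\frac2\pi\int_0^{1/\delta}\bigl|\varphi(t)-e^{-t^2/2}(1+P(t))\bigr|\frac{dt}t+\frac{24}\pi\,\delta\,\|\Psi'\|_\infty.$$
By (4.8), the integral over $[0,\delta^{-1/2}]$ is at most $C\delta$. On $[\delta^{-1/2},1/\delta]$, the integrand is at most $C\delta^2$, by (4.6) and the decay of $e^{-t^2/2}$. So this part is at most $C\delta$ as well, and the proposition follows. ∎

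## References

[1] S. Athreya, B. B. Bhattacharya, Y. Dahiya, K. Das, S. Ghoshal, S. Maniyar and E. S. Roy, *Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests*, arXiv:2610.29215, 2026.

[2] B. Avanzi, G. Boglioni Beaulieu, P. Lafaye de Micheaux, F. Ouimet and B. Wong, *A counterexample to the existence of a general central limit theorem for pairwise independent identically distributed random variables*, J. Math. Anal. Appl., 499 (2021), 124982.

[3] B. B. Bhattacharya, S. Das, S. Mukherjee and S. Mukherjee, *Fluctuations of quadratic chaos*, arXiv:2203.02850, 2022.

[4] B. B. Bhattacharya, P. Diaconis and S. Mukherjee, *Universal limit theorems in graph coloring problems with connections to extremal combinatorics*, Ann. Appl. Probab., 27 (2017), pp. 337–394.

[5] H. Biermé, A. Bonami, I. Nourdin and G. Peccati, *Optimal Berry–Esseen rates on the Wiener space: the barrier of third and fourth cumulants*, ALEA Lat. Am. J. Probab. Math. Stat., 9 (2012), pp. 473–500.

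[6] G. Boglioni Beaulieu, P. Lafaye de Micheaux and F. Ouimet, *Counterexamples to the classical central limit theorem for triplewise independent random variables having a common arbitrary margin*, Depend. Model., 9 (2021), pp. 424–438.

[7] R. C. Bradley and A. R. Pruss, *A strictly stationary, N-tuplewise independent counterexample to the central limit theorem*, Stochastic Process. Appl., 119 (2009), pp. 3300–3318.

[8] W. Feller, *An Introduction to Probability Theory and Its Applications, Vol. II*, 2nd ed., Wiley, 1971.

[9] N. A. Gladkov, A. V. Kolesnikov and A. P. Zimin, *The multistochastic Monge–Kantorovich problem*, arXiv:2008.07926, 2020.

[10] S. Janson, *Some pairwise independent sequences for which the central limit theorem fails*, Stochastics, 23 (1988), pp. 439–448.

[11] E. Mossel, R. O'Donnell and K. Oleszkiewicz, *Noise stability of functions with low influences: invariance and optimality*, Ann. of Math., 171 (2010), pp. 295–341.

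[12] I. Nourdin and G. Peccati, *Stein's method on Wiener chaos*, Probab. Theory Related Fields, 145 (2009), pp. 75–118.

[13] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus: From Stein's Method to Universality*, Cambridge University Press, 2012.

[14] I. Nourdin and G. Peccati, *The optimal fourth moment theorem*, Proc. Amer. Math. Soc., 143 (2015), pp. 3123–3133.

[15] A. Panda and K. Barman, *Variance gamma approximation to sums of triplewise independent random variables*, arXiv:2607.04730, 2026.

[16] A. R. Pruss, *A bounded N-tuplewise independent and identically distributed counterexample to the CLT*, Probab. Theory Related Fields, 111 (1998), pp. 323–332.

[17] M. Raič, *A completion of counterexamples to the classical central limit theorem for pair- and triplewise independent and identically distributed random variables*, arXiv:2504.04620, 2025.
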